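# Disturbance Accommodation in Fully Actuated Networks: Optimal Linear Designs from Local Models and the Information Needed to Beat Deadbeat Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Disturbance accommodation with limited model information is studied for fully actuated discrete-time networks of scalar subsystems, none of them isolated, whose input gains have modulus at least $\epsilon$. Controllers are linear and time-invariant, and each may measure at least its own state and the states that act on its subsystem. A design strategy is rated by the worst-case ratio of its quadratic cost to that of the optimal centralized design. When each designer knows only its own model, we find the smallest ratio and an undominated minimizer for every plant graph. This settles the cases left open by Farokhi, Langbort, and Johansson. Exactly four values occur, asymptotic as $\epsilon\to0$ to $1$, $\frac13(2/\epsilon)^{2/3}$, $1/(4\epsilon^2)$, and $1/\epsilon^2$. For arbitrary patterns of model sharing and full state measurements, we give a necessary and sufficient combinatorial condition for some strategy to have a smaller ratio than the deadbeat strategy.

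## 1 Introduction

The parts of a supply chain, a power network, or a vehicle platoon often have different owners, who tune their controllers without seeing all of the other models. It is natural to ask how much performance this costs, and which models must be disclosed to reduce the loss. Langbort and Delvenne [4] measured the loss by the competitive ratio, the worst-case quotient of the cost of a design strategy and the cost under full model information. Farokhi, Langbort, and Johansson [3] extended their analysis of static feedback to general interconnection patterns. A plant graph describes the physical couplings, and a design graph describes who knows which model.

The closest work to ours is the treatment of disturbance accommodation in [1] and its journal version [2]. The main result of [1], Theorem 4.4, concerns plant graphs without sinks and designers who share no models. It states that the deadbeat strategy is then an undominated minimizer of the competitive ratio, with value
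$$r_3=\frac{2\epsilon^2+1+\sqrt{4\epsilon^2+1}}{2\epsilon^2}.$$
For graphs with sinks, the optimum is found in [1] if two distinct non-sinks are adjacent, or if there are no self-loops. The remaining graphs are left open, and we know of no later solution. For other design graphs, [1, Theorem 5.1] gives a necessary condition for a ratio below $r_3$. Subsequent work changes the setting, to stochastically varying parameters [5], adaptive control with average cost [6], or numerical $H_\infty$ design [7].

We keep the setting of [1]: scalar, fully actuated, non-isolated subsystems and linear time-invariant controllers. The benchmark is the centralized design of [1]. We prove two results.

First, suppose that no models are shared and that the control graph contains the plant graph. We find the optimal ratio and an undominated minimizer for every plant graph (Theorems 4.2 and 4.5). The graphs fall into four types, defined in Section 2.5.

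| Type | Optimal ratio | As $\epsilon\to0$ | As $\epsilon\to\infty$ |
|---|---|---|---|
| 0 | $r_0=1$ | $1$ | $1$ |
| 1 | $r_1$ | $\frac13(2/\epsilon)^{2/3}+O(1)$ | $1+\frac1{4\epsilon}+O(\epsilon^{-2})$ |
| 2 | $r_2$ | $\frac1{4\epsilon^2}+O(\epsilon^{-1})$ | $1+\frac1{2\epsilon}+O(\epsilon^{-2})$ |
| 3 | $r_3$ | $\frac1{\epsilon^2}+O(1)$ | $1+\frac1{\epsilon}+O(\epsilon^{-2})$ |

The new constants $r_1$ and $r_2$ are the max-min and the min-max of one explicit function of three real variables. On graphs of type 1, both strategies proposed in [1] miss the optimum by a factor that is unbounded as $\epsilon\to0$.

Second, suppose that all states are measured. For every plant graph we determine exactly the design graphs for which the deadbeat strategy is optimal (Theorem 5.2). For example, in a chain of subsystems with self-loops it is optimal for *every* incomplete design graph.

Section 2 states the problem. Section 3 parameterizes the controllers and solves a scalar problem. Sections 4 and 5 treat the plant graph and the design graph, and Section 6 concludes.

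### 1.1 Notation

The $i$th row of $A$ is $A_i$, its entries are $a_{ij}$, and $e_i$ is the $i$th unit vector. We write $|x|$ for the Euclidean norm and $|x|_M^2=x^TMx$. A sequence is identified with the formal series $\sum_{k\ge0}x(k)z^{-k}$, and $\|\cdot\|$ is its $\ell_2$ norm.

Graphs are directed, with nodes $1,\dots,n$. If $(i,j)$ is an edge of the plant graph, then $i$ is a *parent* of $j$ and $j$ is a *child* of $i$. A node with a self-loop is thus its own parent. A *source* has no parent other than itself, a *sink* has no child other than itself, and an *isolated* node is both. Connectivity refers to the underlying undirected graph.

## 2 Mathematical Formulation

### 2.1 Plant Model

A plant $P=(A,B,D,x_0,w_0)$ is the system
$$x(k+1)=Ax(k)+B(u(k)+w(k)),\qquad w(k+1)=Dw(k),\tag{1}$$
with arbitrary initial values $x_0,w_0\in\mathbb R^n$. The matrices $B$ and $D$ are diagonal, with $|b_{ii}|\ge\epsilon>0$. The entry $a_{ij}$ is arbitrary if $(j,i)$ is an edge of the plant graph $G_{\mathcal P}$, and zero otherwise. Throughout, $G_{\mathcal P}$ has no isolated node. We put
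$$\mu=\epsilon^{-2},\quad g=\frac{\mu}{1+\mu},\quad \mu_i=b_{ii}^{-2},\quad \Lambda=B^{-2},\quad H=(I+B^2)^{-1},\quad W=I+A^T\Lambda A.$$

### 2.2 Controller

A controller is a proper real rational matrix $K$, acting as $u=Kx$ from zero internal state. Its entry $k_{ij}$ vanishes unless $(j,i)$ is an edge of the control graph $G_{\mathcal K}$. Throughout, $G_{\mathcal K}$ contains $G_{\mathcal P}$ and all self-loops.

### 2.3 Control Design Methods

The model of subsystem $j$ is $(A_j,b_{jj},d_{jj})$. A strategy $\Gamma$ maps $(A,B,D)$ to a controller. It belongs to $\mathcal C$ if row $i$ of the controller depends only on the models of those $j$ for which $(j,i)$ is an edge of the design graph $G_{\mathcal C}$. The design graph contains all self-loops. It is *totally disconnected* if it has no other edge.

### 2.4 Performance Metrics

The cost is $J_P(K)=\sum_{k\ge0}\big(|x(k)|^2+|u(k)+w(k)|^2\big)$, and $J_P(\Gamma)$ abbreviates $J_P(\Gamma(A,B,D))$. Let $J_P^*$ be the cost of the optimal centralized design $K_C^*$ of [1, Section 3.1], recalled in Section 3.2.

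**Definition 2.1.** The *competitive ratio* of $\Gamma$ is $r(\Gamma)=\sup_PJ_P(\Gamma)/J_P^*$, where $0/0=1$.

**Definition 2.2.** A strategy $\Gamma'\in\mathcal C$ is *undominated* if no $\Gamma\in\mathcal C$ satisfies $J_P(\Gamma)\le J_P(\Gamma')$ for all $P$ with strict inequality for some $P$.

The ratios in [1] are all evaluated through $K_C^*$, although the definition there formally allows a benchmark tuned to $(x_0,w_0)$. Such tuning must be excluded, because it makes every ratio infinite. Indeed, let $A=D=0$, $w_0=e_1$, and $x_0=\tau e_1$. The controller $-I/\tau$ has cost $\tau^2$, whereas any strategy gives $x(1)\to Be_1$ as $\tau\to0$.

### 2.5 Problem Formulation

We seek $\min_{\Gamma\in\mathcal C}r(\Gamma)$ and an undominated minimizer.

A plant graph is of **type 3** if it has edges $(i,j)$ and $(j,\ell)$ with $i\ne j$. Here $\ell=i$ and $\ell=j$ are allowed. Any other plant graph consists of sources and of sinks without self-loops, and is called *two-layer*. A two-layer graph is of

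- **type 0** if it has no self-loop;
- **type 2** if some source with a self-loop shares a child with another source;
- **type 1** otherwise.

The cases left open in [1] are types 1 and 2, and the graphs that are of type 3 only because a sink has a self-loop.

## 3 Preliminary Results

### 3.1 A Local Parameterization of Controllers

Describing controllers by closed-loop maps is standard; see, for example, [8]. We use the inverse of such a map, since it preserves the design constraints. Put $v=Bw_0-Dx_0$, so that $(x_0,v)$ ranges over $\mathbb R^{2n}$.

**Lemma 3.1.** *The formula*
$$L=z^{-2}(zI-D)(zI-A-BK)\tag{2}$$
*is a bijection between controllers and proper rational matrices $L=I-\sum_{k\ge1}\Psi^{(k)}z^{-k}$ with the sparsity of $G_{\mathcal K}$. Given the model of subsystem $i$, the rows $K_i$ and $L_i$ determine each other. The closed loop satisfies*
$$Lx=x_0+z^{-1}v.\tag{3}$$

*Proof.* The inverse of (2) is $BK=zI-A-z^2(zI-D)^{-1}L$, which is proper exactly when $L(\infty)=I$. The claims on rows and sparsity hold because $B,D$ are diagonal and $G_{\mathcal K}\supseteq G_{\mathcal P}$. By (1), $(zI-A-BK)x=zx_0+z(zI-D)^{-1}Bw_0$. Multiplying by $z^{-2}(zI-D)$ gives (3). ∎

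From now on we specify strategies by $L$. Note that $x(1)=\Psi^{(1)}x_0+v$. If $\Psi^{(k)}=0$ for $k>2$, then
$$K=B^{-1}\Big[\Psi^{(1)}-A-D+(zI-D)^{-1}\big(D\Psi^{(1)}+\Psi^{(2)}-D^2\big)\Big].\tag{4}$$
Every strategy constructed below has this form, with one state per subcontroller. The cost depends only on the state trajectory:
$$J_P(K)=\mathcal J(x):=\sum_{k\ge0}\big(|x(k)|^2+|x(k+1)-Ax(k)|_\Lambda^2\big).\tag{5}$$

### 3.2 Optimal Centralized Control Design Strategy

Let $X>0$ solve the Riccati equation $X=I+A^T(X^{-1}+B^2)^{-1}A$. Put $V(y)=|y|_X^2$ and $A_*=(X+\Lambda)^{-1}\Lambda A$. For square-summable $x$, completion of squares gives
$$\mathcal J(x)=V(x(0))+\sum_{k\ge0}|x(k+1)-A_*x(k)|^2_{X+\Lambda}.\tag{6}$$
Thus $V(y)$ is the least cost of a trajectory starting at $y$, and the minimizing trajectory is unique. We also have the identity
$$|y'|^2+|y'-y|_\Lambda^2=|y|_H^2+|y'-Hy|_{I+\Lambda}^2.\tag{7}$$
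Together with the trajectory $(y,0,0,\dots)$, it gives
$$\mathcal J(x)\ge\sum_{k\ge0}|Ax(k)|_H^2,\qquad |y|^2+|Ay|_H^2\le V(y)\le|y|_W^2.\tag{8}$$

The design $K_C^*$ makes $u(k)+w(k)=K_0x(k)$ for $k\ge1$, where $K_0=B^{-1}(A_*-A)$. In the notation of [1], its gains are $G_1=K_0A$ and $G_2=K_0B-D$. Substitution gives (4) with $L=I-A_*z^{-1}$.

**Lemma 3.2.** *The benchmark cost is*
$$J_P^*=V(x_0)+V(v)+|v|_\Lambda^2.\tag{9}$$

*Proof.* By (3), $x(k+1)-A_*x(k)$ equals $v$ for $k=0$ and vanishes afterwards. Apply (6). ∎

### 3.3 Deadbeat Control Design Strategy

The deadbeat strategy $\Gamma^\Delta$ is $L=I$, with trajectory $(x_0,v,0,\dots)$. Its ratio is known [1, 2], but we need the slack in the bound. Note that $(r_3-1)^2=\mu r_3$ and $r_3>1+\mu$. For $0\le\lambda\le\mu$, define
$$q_\lambda(\nu,\eta)=(r_3-1)(1+\lambda)\nu^2+2\sqrt\lambda\,\nu\eta+\Big(\frac{r_3}{1+\lambda}-1\Big)\eta^2.$$
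This form has determinant $r_3(\mu-\lambda)$, so it is positive definite for $\lambda<\mu$. For $\lambda=\mu$ it is semidefinite, and vanishes exactly when $\sqrt\mu\,\eta=-(r_3-1)(1+\mu)\nu$. With $\nu_*=-g/(r_3-1)$, the equation $q_\mu(\nu_*,\sqrt\mu)=0$ reads
$$\nu_*^2+\mu(\nu_*-1)^2=r_3\big(g+(1+\mu)\nu_*^2\big).\tag{10}$$

**Lemma 3.3.** *We have $r(\Gamma^\Delta)=r_3$, and for every plant*
$$r_3J_P^*-J_P(\Gamma^\Delta)\ge(r_3-1)|x_0|^2+\Big(\frac{r_3}{1+\mu}-1\Big)|Av|_\Lambda^2+\sum_iq_{\mu_i}\big(v_i,\sqrt{\mu_i}A_ix_0\big).\tag{11}$$

*Proof.* We have $J_P(\Gamma^\Delta)=|x_0|^2+|v|^2+|v-Ax_0|_\Lambda^2+|Av|_\Lambda^2$. Bounding (9) from below by (8) gives (11), so $r(\Gamma^\Delta)\le r_3$.

For equality, take an edge $(i,j)$ with $i\ne j$, and let $A=se_je_i^T$, $B=\epsilon I$, $x_0=e_i/s$, $v=\nu_*e_j$. Then $J_P^*=s^{-2}+g+(1+\mu)\nu_*^2$. Let $s\to\infty$ and use (10). ∎

### 3.4 A Scalar Minimax Problem

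A *filter* is a real square-summable series $\phi=1+\phi_1z^{-1}+\cdots$. For $a\in\mathbb R$ and $\lambda>0$, let $\mathcal J_{a,\lambda}$ be the scalar cost (5) with $A=a$ and $\Lambda=\lambda$. Let $X$ be its Riccati solution. Define
$$F_{a,\lambda}(\phi)=\max_{(\alpha,\nu)\ne0}\frac{\mathcal J_{a,\lambda}\big((\alpha+\nu z^{-1})\phi\big)}{X\alpha^2+(X+\lambda)\nu^2},\qquad F_\infty(\phi)=\max_{(\alpha,\nu)\ne0}\frac{\|(\alpha+\nu z^{-1})\phi\|^2}{\alpha^2+\nu^2}.$$
These will be the ratios of a source whose coupling to its child is zero or very large, respectively.

As $|a|$ goes from $0$ to $\infty$, the solution of $X=1+a^2\lambda X/(X+\lambda)$ goes from $1$ to $\infty$. Put
$$\omega=\frac X{X+\lambda},\qquad\rho=\frac{\lambda a}{X+\lambda},\qquad\text{so that}\quad\rho^2=\Big(1-\frac1X\Big)(1-\omega).\tag{12}$$
Let $\chi=(1-\rho z^{-1})\phi$, $\delta=\|\chi\|^2-1$, and $\gamma=\langle\chi,z^{-1}\chi\rangle$. By (6),
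$$F_{a,\lambda}(\phi)-1=\max_{(\alpha,\nu)\neq0}\frac{\delta(\alpha^2+\nu^2)+2\gamma\alpha\nu}{\omega\alpha^2+\nu^2}=\frac{(1+\omega)\delta+\sqrt{(1-\omega)^2\delta^2+4\omega\gamma^2}}{2\omega}.\tag{13}$$
The function $F_\infty$ is the case $(\rho,\omega)=(0,1)$, which is the limit as $|a|\to\infty$. Hence $a$ may be taken in the compact set $\mathbb R\cup\{\infty\}$. With $E_{a,\lambda}=\max\{F_{a,\lambda},F_\infty\}$, define
$$r_1=\sup_a\min_\phi E_{a,\mu}(\phi),\qquad r_2=\min_\phi\sup_aE_{a,\mu}(\phi).\tag{14}$$

The next lemma makes (14) finite-dimensional. It uses the autocorrelation-matching property of linear prediction [9].

**Lemma 3.4.** *The functions $E_{a,\lambda}$ and $\sup_aE_{a,\mu}$ have unique minimizing filters, denoted $\phi^{a,\lambda}$ and $\phi^\circ$. Each has the form $1/\pi$ with*
$$\pi=1-p(1-h)z^{-1}-hz^{-2},\qquad|p|,|h|<1,$$
*and $p=0$ for $\phi^\circ$. Every filter of this form has $F_\infty=1/\big((1-|p|)(1-h^2)\big)$ and*
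$$\delta=\frac1{1-h^2}\Big(h^2+\frac{(p-\rho)^2}{1-p^2}\Big),\qquad\gamma=\frac1{1-h^2}\Big(\frac{(p-\rho)(1-p\rho)}{1-p^2}-h\rho\Big).\tag{15}$$

*Proof.* For a filter $\phi$, let $c_j=\langle\phi,z^{-j}\phi\rangle$. Put $p=c_1/c_0\in(-1,1)$, and define $h$ by $c_2/c_0=p^2+h(1-p^2)$. Then $\pi\phi$ is orthogonal to $z^{-1}\phi$ and $z^{-2}\phi$, and
$$\sigma:=\|\pi\phi\|^2=c_0(1-p^2)(1-h^2).$$
Since $\pi\phi$ has leading coefficient one, $\sigma\ge1$. Thus $|h|<1$, and the zeros of $\pi$ lie in the open unit disc.

The filter $1/\pi$ satisfies the same two orthogonality relations, which determine $c_1/c_0$ and $c_2/c_0$, and it has $\sigma=1$. Its first three autocorrelations are therefore $c_j/\sigma$. Replacing $\phi$ by $1/\pi$ divides $\|(\alpha+\nu z^{-1})\chi\|^2$ by $\sigma$, so it increases neither $F_{a,\lambda}$ nor $F_\infty$. The stated formulas follow from
$$F_\infty=c_0+|c_1|,\quad1+\delta=(1+\rho^2)c_0-2\rho c_1,\quad\gamma=(1+\rho^2)c_1-\rho(c_0+c_2).$$

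The minima exist because $F_\infty\to\infty$ at the boundary of $(-1,1)^2$. Each objective is an attained maximum of strictly convex functions of $\phi$, so the minimizers are unique. Finally, (13) is invariant under $(a,\phi(z))\mapsto(-a,\phi(-z))$. By uniqueness $\phi^\circ$ is even in $z$, so $p=0$. ∎

**Lemma 3.5.** *For every $\epsilon>0$ we have $1<r_1<r_2<r_3$. The expansions in the table of Section 1 hold.*

*Proof.* Take $\lambda=\mu$ and write $F_a=F_{a,\mu}$. From (13),
$$\max\{\delta/\omega,\ \delta+|\gamma|\}\le F_a-1\le\delta/\omega+|\gamma|/\sqrt\omega.\tag{16}$$
The coefficient of $z^{-1}$ in $\chi$ is $\phi_1-\rho$, so $\delta\ge(\phi_1-\rho)^2$. For a suitable sign,
$$2(1+\delta+|\gamma|)\ge\|(1\pm z^{-1})\chi\|^2\ge1+(1+|\phi_1-\rho|)^2.$$
Hence $F_a\ge1+|\phi_1-\rho|$ and $F_\infty\ge1+|\phi_1|$.

Maximizing over $X\ge1$ in (12) gives $\max|\rho|=\bar\rho:=1/(\epsilon+\sqrt{1+\epsilon^2})$ and $\max\rho^2/\omega=\mu/4$. Using both signs of $a$ for the lower bound on $r_2$, and $\phi=1$ for the upper bound, we get
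$$r_1\ge1+\frac{\bar\rho}2,\qquad1+\max\Big\{\bar\rho,\frac\mu4\Big\}\le r_2\le1+\frac{\sqrt\mu}2+\frac\mu4<r_3.$$
This proves both expansions of $r_2$. Those of $r_3$ follow from its formula. As $\mu\to0$ we have $1-\omega\le\mu$, and the choice $(p,h)=(\rho/2,0)$ gives $r_1\le1+\bar\rho/2+O(\mu)$. This proves the expansion of $r_1$ for large $\epsilon$.

Next, $F_\infty(\phi^\circ)=\|\phi^\circ\|^2<r_2$. This is clear if $\phi^\circ=1$, and otherwise follows from $F_0(\phi^\circ)\ge1+(1+\mu)(\|\phi^\circ\|^2-1)$. The filter $1/(1-\rho z^{-1})$ has $F_a=1$ and $F_\infty\le1/(1-\bar\rho)$. By convexity, mixing it into $\phi^\circ$ with a small fixed weight makes $E_{a,\mu}$ less than $r_2$, uniformly in $a$. Thus $r_1<r_2$.

It remains to show that $r_1=m+O(1)$ as $\mu\to\infty$, where $m=(4\mu/27)^{1/3}$. By symmetry assume $\rho\ge0$, and put $p_m=1-1/m$.

For the upper bound take $h=0$ and $p=\min\{\rho,p_m\}$, so that $F_\infty\le m$. If $\rho\le p_m$, then $F_a=1$. Otherwise let $s=\rho-p_m\in(0,1/m)$. By (12), $1/X\le2(1-\rho)$, and so
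$$s^2/\omega=s^2(1+\mu/X)\le s^2+2\mu s^2(1/m-s)\le m^{-2}+2.$$
Since $\delta=s^2m^2/(2m-1)$ and $|\gamma|\le s$, (16) gives $F_a\le m+O(1)$.

For the lower bound choose $a>0$ with $X=3m/2$. Then $1/\omega=1+9m^2/2$ and $\rho=1-1/(3m)+O(m^{-2})$. If $p>p_m$, then $F_\infty>m$. Suppose $p\le p_m$. The function $(\rho-p)^2/(1-p^2)$ is decreasing for $p<\rho$, so (15) gives $\delta\ge2/(9m)-O(m^{-2})$. Hence $F_a\ge\delta/\omega\ge m-O(1)$. ∎

## 4 Plant Graph Influence on Achievable Performance

We begin with a lower bound that holds for any design graph. The idea is as follows. A departure from deadbeat control at one node can excite a strongly coupled child. Another parent of that child can cancel the effect, but may excite a further child in doing so. The following definition records which nodes can be drawn into such a cancellation. Its labelled trees are hypergraph trees of the kind studied by Lovász [10].

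**Definition 4.1.** A nonempty set $\mathcal U$ of nodes is *linked* if it is the vertex set of an undirected tree whose edges are labelled by distinct nodes, such that both endpoints of each edge are parents of its label. In particular, singletons are linked.

A node $j\in\mathcal U$ is a *root* of $\mathcal U$ if it has a parent outside $\mathcal U$ or has at least two parents.

The *critical graph* $G_{\mathcal P}^\sharp$ has the edge $(\ell,m)$ if $m$ lies in a linked set $\mathcal U$ that has a root, and $\ell$ is a root of $\mathcal U$ or has a parent in $\mathcal U$.

The proof below extends to trees the device, used in [1, 3, 4], of making an unknown coupling large.

**Lemma 4.1.** *If $G_{\mathcal C}\not\supseteq G_{\mathcal P}^\sharp$, then $r(\Gamma)\ge r_3$ for every $\Gamma\in\mathcal C$.*

*Proof.* Assume $r(\Gamma)<\infty$, and take $B=\epsilon I$ and $D=0$. By (5), (8), and (9), every such plant with $v=0$ satisfies
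$$|x(1)|+|Ax(1)|\le\text{const}\cdot(|x_0|+|Ax_0|).\tag{17}$$
Let $(\ell,m)$ be an edge of $G_{\mathcal P}^\sharp$ that is missing from $G_{\mathcal C}$. Fix a corresponding set $\mathcal U$, its labelled tree, and a root $j$. Take $j=\ell$ if $\ell$ is a root.

*The plant.* Let $t\to\infty$. Define $y$ by $y_j=1$, by $y_c=1/t$ for the other $c\in\mathcal U$, and by $y_c=0$ outside $\mathcal U$. For each tree edge $\{c,c'\}$ with label $\kappa\ne j$, put
$$A_\kappa=t\,(e_c/y_c-e_{c'}/y_{c'})^T.$$
Row $j$ and the initial state are chosen as follows.

- If $j$ has two distinct parents $i,i'$ in $\mathcal U$, put $A_j=t^3(e_i/y_i-e_{i'}/y_{i'})^T$ and $x_0=t^{-3}y_ie_i$. When $j$ labels an edge, $i$ and $i'$ are taken to be its endpoints.
- Otherwise $j$ labels no edge and has a parent $i\notin\mathcal U$. Put $A_j=t^3e_i^T$ and $x_0=t^{-3}e_i$.

All other rows are zero. Then $Ay=0$, $|x_0|\le t^{-3}$, $A_jx_0=1$, and $Ax_0=e_j+O(t^{-2})$.

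Let $\xi$ be the state $x(1)$ for this plant when $v=0$. By (17), $A\xi$ is bounded. So $\xi_c/y_c$ changes by $O(1/t)$ along each tree edge, and
$$\xi_j=\xi_m/y_m+O(1/t).$$

*A change that designer $m$ cannot see.* We alter row $\ell$ only, obtaining a matrix $A'$, and keep $x_0$. The new state $\xi'=x(1)$ satisfies $\xi'_m=\xi_m$.

If $\ell=j$, put $A'_\ell=0$. Then (17) gives $\xi'=O(t^{-2})$, so $\xi'_m/y_m=O(1/t)$.

If $\ell\ne j$, then $\ell$ has a parent $c\in\mathcal U$. When $\ell$ labels an edge, take $c$ to be the endpoint nearer to $m$ in the tree. Put $A'_\ell=te_c^T/y_c$. Then $A'x_0$ is bounded, so (17) gives $\xi'_c/y_c=O(1/t)$. The tree path from $c$ to $m$ does not use the label $\ell$, so again $\xi'_m/y_m=O(1/t)$.

In both cases $\xi_j\to0$.

*The ratio.* Return to $A$ and take $v=\nu_*y$. Then $x_j(1)=\xi_j+\nu_*$, so
$$J_P(\Gamma)\ge\nu_*^2+\mu(\nu_*-1)^2-o(1).$$
The trajectory $(x_0,gy,0,\dots)$ shows that $V(x_0)\le g^2+\mu(1-g)^2+o(1)=g+o(1)$. Also $V(v)=|v|^2$, since $Av=0$. Hence $J_P^*\le g+(1+\mu)\nu_*^2+o(1)$, and (10) finishes the proof. ∎

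In the rest of this section the design graph is totally disconnected.

### 4.1 Plant Graphs of Type 3

Define $\Gamma^\star$ by $L_i=e_i^T$, with one exception. If $i$ is a sink and its row happens to be $A_i=ae_i^T$, then $L_i=(1-\rho z^{-1})e_i^T$, where $\rho$ is given by (12) with $\lambda=\mu_i$.

**Theorem 4.2.** *Let $G_{\mathcal P}$ be of type 3 with no isolated node, let $G_{\mathcal C}$ be totally disconnected, and let $G_{\mathcal K}\supseteq G_{\mathcal P}$. Then:*

*(a) Every $\Gamma\in\mathcal C$ satisfies $r(\Gamma)\ge r(\Gamma^\star)=r_3$.*

*(b) The strategy $\Gamma^\star$ is undominated.*

*Proof.* (a) Take edges $(i,j)$ and $(j,\ell)$ with $i\ne j$. If $\ell\ne j$, the set $\{j\}$ shows that $(\ell,j)$ is an edge of $G_{\mathcal P}^\sharp$. If $\ell=j$, the set $\{i,j\}$, with label and root $j$, shows that $(j,i)$ is one. In either case Lemma 4.1 gives $r(\Gamma)\ge r_3$.

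An exceptional sink is decoupled from the rest of the plant and incurs exactly its benchmark cost. Applying (11) to the other nodes gives $r(\Gamma^\star)\le r_3$.

(b) Suppose $J_P(\Gamma)\le J_P(\Gamma^\star)$ for all $P$, and let $L$ correspond to $\Gamma$. We show that $\Gamma=\Gamma^\star$. Fix $B$ and $D$.

For $A=0$ and $v=0$, the cost of $\Gamma^\star$ is $|x_0|^2$, which forces $L=I$. Thus $L_j=e_j^T$ whenever $A_j=0$.

Now let row $i$ be the only nonzero row of $A$. For $x_0\in\ker A$ and $v=0$, the cost of $\Gamma^\star$ is again $|x_0|^2$, so $L^{-1}x_0=x_0$. Therefore $L^{-1}=I+\psi e_iA_i$ for a square-summable scalar series $\psi=\sum_{k\ge1}\psi_kz^{-k}$. There are three cases.

Suppose first that $a_{ij}\ne0$ for some $j\ne i$. Choose $x_0$ with $A_ix_0=1$, and choose $v\in\ker A$ with $v_i=\nu$ arbitrary. Then
$$J_P(\Gamma)-J_P(\Gamma^\star)=2\psi_1\big((1+\mu_i)\nu-\mu_i\big)+\mu_i\psi_1^2+\|\psi\|^2+\mu_i\sum_{k\ge1}(\psi_{k+1}-a_{ii}\psi_k)^2.$$
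This is nonpositive for every $\nu$ only if $\psi_1=0$, and then only if $\psi=0$. So $L_i=e_i^T$.

Suppose next that $A_i=ae_i^T$ and $i$ is a sink. For $v=0$, the strategy $\Gamma^\star$ produces the unique minimizing trajectory in (6). So $\Gamma$ does too, and the two controllers agree.

Suppose finally that $A_i=ae_i^T$ and $i$ has a child $\ell\ne i$. Then $L_i=e_i^T/\phi$ with $\phi=1+a\psi$. Add the row $A_\ell=se_i^T$. This leaves $L_i$ unchanged, and $L_\ell=e_\ell^T$ by the first case. For $x_0=e_i$ and $v=0$,
$$\mu_\ell s^2\|\phi\|^2\le J_P(\Gamma)\le1+\mu_ia^2+\mu_\ell s^2.$$
Letting $s\to\infty$ gives $\phi=1$.

Each row of $L$ depends only on the local model, so $\Gamma=\Gamma^\star$. ∎

*Remark.* The proof of (b) does not use the type of the graph. It therefore shows that $\Gamma^\Delta$ is undominated whenever no sink has a self-loop. This corrects the claim, made in the proof of [1, Theorem 4.4(b)], that the strategy $\Gamma^\Theta$ defined there dominates $\Gamma^\Delta$ whenever there is a sink. For $A=e_2e_1^T$, $B=I$, $D=0$, $x_0=e_1$, and $w_0=e_2$, the cost of $\Gamma^\Delta$ is $1$ and that of $\Gamma^\Theta$ is $7/2$.

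### 4.2 Two-Layer Plant Graphs

A finite competitive ratio leaves each source only the choice of a filter.

**Lemma 4.3.** *Let $G_{\mathcal P}$ be two-layer, let $G_{\mathcal C}$ be totally disconnected, and let $\Gamma\in\mathcal C$ have finite ratio. Then:*

*(a) Each source $i$ has $L_i=e_i^T/\phi^{(i)}$, where the filter $\phi^{(i)}$ depends only on $(a_{ii},b_{ii},d_{ii})$.*

*(b) Two distinct sources with a common child use one and the same filter for all values of their parameters.*

*(c) Fix the model of a source $i$. The supremum of $J_P(\Gamma)/J_P^*$ over plants with this model and with $x_0,v\in\mathbb Re_i$ is at least $E_{a_{ii},\mu_i}(\phi^{(i)})$.*

*Proof.* Let $\ell\ne i$ be a child of $i$, and put $g_\ell=1/(1+b_{\ell\ell}^2)$. In (a) and (c) we take $A=a_{ii}e_ie_i^T+se_\ell e_i^T$. The row $L_i$ does not depend on $s$.

(a) Suppose that $\Psi^{(k)}_{ij}\ne0$ for some $j\ne i$, with $k$ minimal. For $x_0=e_j$ and $v=0$, equation (3) gives $x_i(0)=\dots=x_i(k-1)=0$ and $x_i(k)=\Psi^{(k)}_{ij}$. By (8), $J_P(\Gamma)\ge g_\ell s^2x_i(k)^2\to\infty$ as $s\to\infty$. But $J_P^*=1$, since $Ae_j=0$. This contradiction shows that $L_i$ has only a diagonal entry. Its reciprocal is square-summable because the cost for $x_0=e_i$ and $v=0$ is finite.

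(b) Let $\ell$ be a common child of $i$ and $j$, whose models are arbitrary. Put $A_\ell=s(e_i-e_j)^T$, $x_0=e_i+e_j$, and $v=0$, and keep the other rows fixed. By (8), $J_P^*$ is bounded in $s$, while $J_P(\Gamma)\ge g_\ell s^2\|\phi^{(i)}-\phi^{(j)}\|^2$. So $\phi^{(i)}=\phi^{(j)}$. The two models vary independently, so this filter is constant.

(c) Take $x_0=\alpha e_i$ and $v=\nu e_i$, so that $x_i=(\alpha+\nu z^{-1})\phi^{(i)}$. The choice $s=0$ gives the bound $F_{a_{ii},\mu_i}(\phi^{(i)})$. For general $s$ we have $J_P(\Gamma)\ge g_\ell s^2\|x_i\|^2$. The trajectory $(e_i,g_\ell se_\ell,0,\dots)$ shows that $V(e_i)\le1+\mu_ia_{ii}^2+g_\ell s^2$. Letting $s\to\infty$ gives the bound $F_\infty(\phi^{(i)})$. ∎

We now define $\Gamma^\star$ for two-layer graphs.

- Each sink $\ell$ uses $L_\ell=e_\ell^T-z^{-1}A_\ell/(1+b_{\ell\ell}^2)$, as it does under $\Gamma^\Theta$ in [1].
- A source $i$ whose connected component has a self-loop and at least two sources uses $L_i=e_i^T/\phi^\circ$.
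- Every other source $i$ uses $L_i=e_i^T/\phi^{a_{ii},\mu_i}$. Note that $\phi^{0,\lambda}=1$.

Write $x=(y,\zeta)$ for the states of the sources $\mathcal S$ and the sinks $\mathcal T$. Let $C$ be the block of $A$ that maps sources to sinks. By (7),
$$\mathcal J(x)=|\zeta(0)|^2+\sum_{i\in\mathcal S}\mathcal J_{a_{ii},\mu_i}(y_i)+\sum_k|Cy(k)|^2_{H_{\mathcal T}}+\sum_k|\zeta(k+1)-H_{\mathcal T}Cy(k)|^2_{I+\Lambda_{\mathcal T}}.\tag{18}$$
Under the sink rule above, the last sum equals $|v_{\mathcal T}|^2_{I+\Lambda_{\mathcal T}}$.

**Lemma 4.4.** *In a two-layer plant, let the sinks follow the rule above and let all sources use the same filter $\phi$. If $\mu_i\le\lambda$ for every source, the cost is at most $\max_{i\in\mathcal S}E_{a_{ii},\lambda}(\phi)\,J_P^*$.*

*Proof.* Put $\tau_i=\mu_i/\lambda$ and $M=\operatorname{diag}(1-\tau_i)+C^TH_{\mathcal T}C\ge0$. The two middle terms of (18) add up to
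$$\sum_{i\in\mathcal S}\tau_i\mathcal J_{a_{ii},\lambda}(y_i)+\|M^{1/2}y\|^2.$$
Let $X_i$ be the Riccati solution for $(a_{ii},\lambda)$. Bounding each term from below in $V(x_0)$ and $V(v)$, we obtain from (9)
$$J_P^*\ge|\zeta(0)|^2+|v_{\mathcal T}|^2_{I+\Lambda_{\mathcal T}}+\sum_{i\in\mathcal S}\tau_i\big(X_iy_i(0)^2+(X_i+\lambda)v_i^2\big)+|y(0)|_M^2+|v_{\mathcal S}|_M^2.$$
In closed loop, $y=\phi\,(y(0)+z^{-1}v_{\mathcal S})$. By definition, $\mathcal J_{a_{ii},\lambda}(y_i)$ is at most $F_{a_{ii},\lambda}(\phi)$ times the $i$th bracket above. The scalar $\phi$ commutes with $M^{1/2}$, so $\|M^{1/2}y\|^2\le F_\infty(\phi)\big(|y(0)|_M^2+|v_{\mathcal S}|_M^2\big)$. The sink terms agree, and $F_\infty\ge1$. ∎

**Theorem 4.5.** *Let $G_{\mathcal P}$ be of type $s\in\{0,1,2\}$ with no isolated node, let $G_{\mathcal C}$ be totally disconnected, and let $G_{\mathcal K}\supseteq G_{\mathcal P}$. Then:*

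*(a) Every $\Gamma\in\mathcal C$ satisfies $r(\Gamma)\ge r(\Gamma^\star)=r_s$, where $r_0=1$ and $r_1,r_2$ are given by (14).*

*(b) The strategy $\Gamma^\star$ is undominated.*

*Proof.* (a) We may assume $r(\Gamma)<\infty$. Lemma 4.3(c) gives $r(\Gamma)\ge1$. If a source $i$ has a self-loop, apply that statement with $b_{ii}=\epsilon$ and every value of $a_{ii}$. This gives $r(\Gamma)\ge r_1$. If this source also shares a child with another source, its filter is independent of $a_{ii}$ by Lemma 4.3(b). Then $r(\Gamma)\ge r_2$.

For the upper bound, both $J_P(\Gamma^\star)$ and $J_P^*$ are sums over connected components. We apply Lemma 4.4 to each component.

- Without self-loops, the filter is $1$ and the ratio is at most $1$.
- With a self-loop and a single source $i$, the ratio is at most $\min_\phi E_{a_{ii},\mu_i}(\phi)$. Lemma 4.4 with $C=0$ shows that $E_{a,\mu_i}\le E_{a,\mu}$, so this is at most $r_1$.
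- With a self-loop and several sources, the ratio is at most $\sup_aE_{a,\mu}(\phi^\circ)=r_2$.

Components of the last kind occur only in type 2. Since $1<r_1<r_2$, this proves (a).

(b) Suppose $J_P(\Gamma)\le J_P(\Gamma^\star)$ for all $P$. Then Lemma 4.3 applies to $\Gamma$.

In components of the first two kinds, part (c) and the bounds just proved show that $\phi^{(i)}$ minimizes $E_{a_{ii},\mu_i}$. In a component of the third kind, part (b) and connectivity show that all sources use one constant filter. By part (c) at a source with a self-loop, this filter minimizes $\sup_aE_{a,\mu}$. By the uniqueness in Lemma 3.4, $\Gamma$ and $\Gamma^\star$ produce the same source trajectories.

Now take $v=0$. The last sum in (18) vanishes for $\Gamma^\star$, so it must vanish for $\Gamma$. The full trajectories then agree for every $x_0$, and (3) gives $\Gamma=\Gamma^\star$. ∎

Theorems 4.2 and 4.5 together cover every plant graph without isolated nodes. Both $\Gamma^\Delta$ and $\Gamma^\Theta$ use the filter $1$ at each source. On a graph of type 1 their ratios are therefore at least $\sup_aF_{a,\mu}(1)\ge1+1/(4\epsilon^2)$, while the optimum grows only like $\epsilon^{-2/3}$.

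## 5 Design Graph Influence on Achievable Performance

We now show that Lemma 4.1 describes the only obstruction to improving on the deadbeat strategy.

An *elementary vector* of a subspace of $\mathbb R^d$ is a nonzero vector of the subspace with minimal support. We use a theorem of Rockafellar [11, Theorem 1]; see also [12]. It states that every vector $f$ in a subspace of dimension $n$ is a sum of at most $n$ elementary vectors *conforming* to $f$. This means that each nonzero entry of a summand has the sign of the corresponding entry of $f$. In particular, no entry of a summand exceeds that of $f$ in modulus.

**Lemma 5.1.** *If $(\psi,A\psi)$ is an elementary vector of $\{(y,Ay):y\in\mathbb R^n\}$, then the support $\mathcal U$ of $\psi$ is linked.*

*Proof.* Let $\mathcal Z=\{\kappa:A_\kappa\psi=0\}$. By minimality of the support, every vector supported in $\mathcal U$ and annihilated by the rows in $\mathcal Z$ is a multiple of $\psi$. Hence the vectors $(a_{\kappa c}\psi_c)_{c\in\mathcal U}$, for $\kappa\in\mathcal Z$, have rank $|\mathcal U|-1$. Choose $|\mathcal U|-1$ independent ones.

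Each chosen vector has zero sum. It is therefore a combination of differences $e_c-e_{c'}$, where $c,c'\in\mathcal U$ are parents of $\kappa$. Expanding the exterior product of the chosen vectors, we find one difference for each $\kappa$ such that these differences are independent. They form an acyclic graph on $\mathcal U$ with $|\mathcal U|-1$ edges. This is the required labelled tree. ∎

**Theorem 5.2.** *Let $G_{\mathcal P}$ be any plant graph with no isolated node, and let $G_{\mathcal C}$ be any design graph.*

*(a) If $G_{\mathcal C}\not\supseteq G_{\mathcal P}^\sharp$ and $G_{\mathcal K}\supseteq G_{\mathcal P}$, then $\min_{\Gamma\in\mathcal C}r(\Gamma)=r(\Gamma^\Delta)=r_3$.*

*(b) If $G_{\mathcal C}\supseteq G_{\mathcal P}^\sharp$ and $G_{\mathcal K}$ is complete, then some $\Gamma\in\mathcal C$ has $r(\Gamma)<r_3$.*

*Thus, for the complete control graph, the deadbeat strategy minimizes the competitive ratio if and only if $G_{\mathcal C}\not\supseteq G_{\mathcal P}^\sharp$.*

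*Proof.* Part (a) follows from Lemmas 3.3 and 4.1. We prove (b) by perturbing the deadbeat strategy.

*Step 1: the strategy.* For a node set $\mathcal U$, let $\Pi_{\mathcal U}$ be the inverse of the principal submatrix $W_{\mathcal U\mathcal U}$, padded with zeros to size $n\times n$. Define
$$\Pi=\sum_{\mathcal U}\Pi_{\mathcal U},\qquad\Psi=\Pi\Lambda A,\qquad L=I-\tau\Psi z^{-1},$$
where the sum runs over the linked sets that have a root. The constant $\tau>0$ is chosen below. The matrix $\Pi$ has the form of an additive Schwarz preconditioner [13].

Row $m$ of $\Psi$ involves only sets $\mathcal U$ that contain $m$. The matrix $\Pi_{\mathcal U}$ depends only on the models of nodes with a parent in $\mathcal U$. The product $\Pi_{\mathcal U}\Lambda A$ also uses the models of those nodes of $\mathcal U$ that have a parent. Each such node is a root of $\mathcal U$ or has a parent in $\mathcal U$. Since $G_{\mathcal C}\supseteq G_{\mathcal P}^\sharp$, the resulting strategy $\Gamma_\tau$ belongs to $\mathcal C$.

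*Step 2: expansion of the cost.* All constants below are independent of the plant. We have $\Pi_{\mathcal U}W\Pi_{\mathcal U}=\Pi_{\mathcal U}\le I$, so
$$|\Psi y|_W\le2^n|\Lambda Ay|\le2^n\sqrt\mu\,|y|_W.$$
By homogeneity, assume $|x_0|_W^2+|v|_W^2=1$. Then $J_P^*\le1+\mu$. For small $\tau$, the trajectory of $\Gamma_\tau$ is
$$(x_0,v,0,\dots)+\tau\,(0,\Psi x_0,\Psi v,0,\dots)+O(\tau^2)$$
in the norm $(\sum_k|x(k)|_W^2)^{1/2}$. Also $\mathcal J(x)\le2(1+\mu)\sum_k|x(k)|_W^2$. Writing $f=\Lambda Ax_0$, we obtain
$$J_P(\Gamma_\tau)=r_3J_P^*-S+2\tau Q+O(\tau^2),\tag{19}$$
where $S=r_3J_P^*-J_P(\Gamma^\Delta)\ge0$ and
$$Q=\big((I+\Lambda)v-f\big)^T\Pi f-(Av)^T\Lambda(\Psi v-A\Psi x_0)=O(1).$$

We claim that there is $\eta>0$ such that $S\le\eta$ implies $Q\le-\eta$. Given the claim, the last three terms of (19) add up to at most $-\eta+O(\tau)$ when $S>\eta$, and to at most $-2\tau\eta+O(\tau^2)$ otherwise. For a small fixed $\tau$, both bounds are at most $-\tau\eta$. Hence $r(\Gamma_\tau)\le r_3-\tau\eta/(1+\mu)$.

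*Step 3: nearly extremal plants.* Suppose the claim fails. Then there is a sequence of normalized plants with $S\to0$ and $\liminf Q\ge0$. Pass to a subsequence along which $\Lambda$, $\Lambda^{1/2}Ax_0$, and $v$ converge, and let $\bar v$ be the limit of $v$.

By (11), $x_0\to0$, $|Av|_\Lambda\to0$, and each term $q_{\mu_i}$ tends to zero. So for each $i$ one of two things happens:

- both $v_i$ and $\sqrt{\mu_i}A_ix_0$ tend to zero; or
- $\mu_i\to\mu$, and the limit of this pair is a nonzero null vector of $q_\mu$.

The normalization forces $\bar v\ne0$, and we have
$$f\to-(r_3-1)(1+\mu)\bar v,\qquad(I+\Lambda)v\to(1+\mu)\bar v.$$
Consequently,
$$Q=-\frac{r_3}{r_3-1}\,f^T\Pi f+o(1).\tag{20}$$
It remains to show that $f^T\Pi f$ stays away from zero.

*Step 4: a linked set that yields an improvement.* Choose $j$ with $\bar v_j\ne0$. Then $\mu_j\to\mu$, $A_jv\to0$, and $A_jx_0$ has a nonzero limit. In particular, $j$ has a parent. Put
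$$v'=v-\frac{A_jv}{A_jx_0}\,x_0.$$
Then $A_jv'=0$, $v'\to\bar v$, and $|v'|_W$ is bounded.

Apply Rockafellar's theorem to $(v',Av')$. Some conforming elementary vector $(\psi,A\psi)$ in the decomposition has $|\psi_j|\ge|v'_j|/n$. Since $\Lambda$ is diagonal, conformity gives
$$|\psi|_W\le|v'|_W,\qquad\psi^Tv'\ge(v'_j)^2/n.$$

The support $\mathcal U$ of $\psi$ contains $j$, and it is linked by Lemma 5.1. Moreover, $j$ is a root of $\mathcal U$. This is clear if $j$ has at least two parents. If $j$ has exactly one parent $i$, then $a_{ji}\ne0$, and $A_jv'=0$ forces $v'_i=0$. Hence $\psi_i=0$ and $i\notin\mathcal U$.

Thus $\Pi\ge\Pi_{\mathcal U}$, and the Cauchy–Schwarz inequality gives
$$f^T\Pi f\ge f^T\Pi_{\mathcal U}f\ge\frac{(\psi^Tf)^2}{|\psi|_W^2}.$$
The denominator is bounded, and $\psi^Tf=-(r_3-1)(1+\mu)\,\psi^Tv'+o(1)$ stays away from zero. By (20), $\limsup Q<0$. This contradiction proves the claim. ∎

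If each node has at most one parent, all linked sets are singletons. The condition of Theorem 5.2 then says that $j$ must know the model of $\ell$ whenever $i\to j\to\ell$ with $i\ne j$. For distinct $i,j,\ell$, this is the necessary condition of [1, Theorem 5.1].

In general much more is needed. For static feedback, it was shown in [3] that a complete plant graph requires a complete design graph. In the present problem, a chain with self-loops already does.

**Corollary 5.3.** *Let $n\ge2$, let $G_{\mathcal P}$ have all self-loops and a node from which every other node is reachable, and let $G_{\mathcal K}\supseteq G_{\mathcal P}$. Then $\min_{\Gamma\in\mathcal C}r(\Gamma)=r_3$ for every design graph that is not complete.*

*Proof.* Take a spanning tree directed away from that node, and label each edge by its head. Both endpoints are parents of the head, so the set of all nodes is linked. Every head is a root, and every node has a parent in this set. Hence $G_{\mathcal P}^\sharp$ is complete, and Theorem 5.2(a) applies. ∎

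## 6 Conclusions

For fully actuated networks of scalar, non-isolated subsystems under linear time-invariant control, we determined the best competitive ratio attainable from local models. It takes one of four values according to the plant graph, and each is attained by an undominated strategy with one state per subcontroller. With full state measurements, a design graph allows a smaller ratio than the deadbeat strategy exactly when it contains the critical graph. We have not determined the optimal ratio for general design graphs that contain the critical graph. That question, and the case of subsystems of higher order, are left for future work.
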